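# TWO VECTORS AT A TIME: EXACT SPHERICAL MODULATION WITH NEAR-LINEAR FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ephemeral spherical modulation gives each block of a diffusion latent its own Haar rotation, and pays order $k^2$ operations per block of width $k$ for an exact prior and an exact decoding law. We ask how much of that rotation the watermark uses. Call a random orthogonal matrix *$r$-exact* if it sends any $r$ fixed vectors to precisely the joint law that a Haar matrix gives them. With one independent frame per block, the transmitted, recovered and decoded latents keep their Haar law, for all codes and frame-blind channels, if and only if the frames are 2-exact. Our main result is that exactness is nearly linear in the width. When $k$ is a power of two, there is an $r$-exact law whose matrices are all products of $O(r^5k\log^6k)$ plane rotations and a signed permutation, while order $k\log k$ rotations are necessary. Given a fixed table, whose existence is proved probabilistically, this law can be sampled in $O(r^5k\log^6k)$ expected operations of exact real arithmetic. For the prior alone, an explicit recursion needs fewer than $k^{\log_23}$ rotations at the same widths. All statements assume ideal randomness. The near-linear bound is asymptotic and gives no speedup at width 128.

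> *"It is futile to do with more what can be done with fewer."* (William of Ockham, *Summa Logicae*)

## 1 INTRODUCTION

A spherical watermark writes a message into a block $x\in\mathbb R^k$ and hands the generator the rotated block $Cx$. The decoder recovers an estimate $Y$ and reads $C^\top Y$. Ephemeral spherical modulation (ESM; Anonymous, 2026) draws a fresh Haar frame $C$ for every block. The latent is then exactly Gaussian, and the decoding errors obey an exact angular law on every channel that does not see the key. The price is $k(k-1)/2$ random parameters, regenerated and applied at both ends, to move two vectors.

This suggests a simple question: how cheap can a frame be if nothing in the watermark's law is allowed to change? Randomized fast transforms give approximations. Exactness is more delicate, because it imposes infinitely many linear constraints on the law of $C$, and it must hold for all codewords at once. In particular the frame cannot be tailored to the codeword, which the decoder does not know.

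The question has three parts. *What does the watermark see of its frame?* It sees the action on two vectors at a time (Proposition 1). *Does exactness on two vectors force quadratic cost?* It does not: at power-of-two widths, $k$ times a power of $\log k$ rotations suffice for any fixed number of vectors (Theorem 2). *How can infinitely many constraints be met by a short circuit?* We build a random circuit whose error in each relevant representation is a large negative power of that representation's dimension (Theorem 4). The errors are then summable in an algebra of functions, and a geometric series cancels all of them without adding a gate (Proposition 5).

**Contributions.**

1. **A criterion.** The Haar assumption behind ESM's prior and decoding law can be weakened to 2-exactness, and no further if all codes and channels are to be covered.
2. **Exact frames of near-linear size.** For fixed $r$ and $k$ a power of two, the least circuit size of an $r$-exact law lies between $\Omega(k\log k)$ and $O(k\log^6k)$. The upper bound comes with an exact sampler that uses a fixed table.
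3. **An explicit frame for the prior.** A three-call recursion is 1-exact and uses 2059 rotations at $k=128$, against 8128 for a Haar frame.

## 2 RELATED WORK

**Exact frames.** Spherical Watermark (Hu et al., 2026) uses one dense frame per key. ESM samples its frames by the subgroup algorithm (Mezzadri, 2007). The published exact constructions known to us, for general $k$, take order $k^2$ operations when the matrix is fixed before its inputs. Householder Dice (Lu, 2021) answers a few products with a Haar matrix in linear time by revealing the matrix lazily. It must remember earlier queries, so a decoder using it would need the codeword.

**Approximate frames.** Randomized Hadamard transforms go back to Ailon & Chazelle (2009), and Zilca & Mendelson (2026) study how well two stages imitate a rotation. Kac's walk mixes on the sphere in order $k\log k$ steps (Pillai & Smith, 2017). Pillai et al. (2026) prove Wasserstein mixing for several of its columns. These guarantees all leave a nonzero error.

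**From approximate to exact.** Alon & Lovett (2013) correct almost uniform distributions for finite group actions. Du et al. (2026) reweight a unitary ensemble that is accurate in orders $t$ and $2t$ into an exact $t$-design with the same support. Both settings have finitely many constraints. Proposition 5 is an infinite-dimensional version of that reweighting, and Theorem 4 supplies the estimate in all degrees that it needs.

**Borrowed techniques.** Shrinking a vector along a complexified group orbit is the idea of Kempf & Ness (1979). Splitting a vector into large and flat parts before applying random signs follows Krahmer & Ward (2011). The $k\log k$ lower bound uses the entropy argument of Ailon (2013).

## 3 WHAT THE WATERMARK ASKS OF A FRAME

### 3.1 Exact laws and circuits

A law on $O(k)$ is **$r$-exact** if, for every fixed $x\in\mathbb R^{k\times r}$, the matrix $Cx$ has the same distribution as it does for Haar $C$. The columns of $x$ are arbitrary vectors, not only coordinate vectors.

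A **gate** is a rotation in a plane spanned by two coordinate axes. A **circuit of size $g$** is a product of at most $g$ gates and any number of signed permutations. The permutations can be collected at one end, so the circuit and its transpose can each be applied in $O(g+k)$ operations.

Sampling costs refer to the real-number model. Arithmetic, comparisons, elementary functions and uniform random draws have unit cost.

### 3.2 Two vectors suffice

A code produces random blocks $x=(x_b)$. The transmitted blocks are $X_b=C_bx_b$, the channel returns $Y=\Phi(X,\varepsilon)$, and the decoder reads $U_b=C_b^\top Y_b$. We assume that distinct frames are independent of each other and jointly independent of $(x,\varepsilon)$. The last condition makes the channel *frame-blind*.

**Proposition 1 (The two-vector principle).** *With one frame per block, 2-exact frames give $(x,X,Y,U)$ the same joint law as Haar frames, for every code and every frame-blind channel. Conversely, a frame law with this property is 2-exact. If a frame serves $h$ blocks, $2h$-exactness suffices.*

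The Gaussian prior, the angular law and the complete-message probabilities of ESM are statements about this joint law. They therefore hold unchanged for 2-exact frames, even though such a frame need not be uniform among the matrices that send $x_b$ to $X_b$.

## 4 WHAT AN EXACT FRAME COSTS

**Theorem 2 (Exact frames at near-linear cost).** *Let $k\ge2$ be a power of two and $1\le r\le k$. The implied constants below are absolute.*

*(a) There is an $r$-exact law on $O(k)$ supported on circuits of size $O(r^5k\log^6k)$.*

*(b) Given a table that depends only on $(k,r)$, a circuit with exactly this law can be sampled in $O(r^5k\log^6k)$ expected operations in the real-number model.*

*(c) Every $r$-exact law supported on circuits of size $g$ satisfies*
$$g\ \ge\ \max\Big\{\frac k2\log_2\frac{k+2}{3},\ \ rk-\frac{r(r+1)}2\Big\}.$$

Take $r=2$, and let the encoder and decoder run the sampler on a shared ideal random stream. Then ESM on $B$ blocks costs $O(Bk\log^6k)$ expected operations in place of $O(Bk^2)$, and Proposition 1 shows that its law is unchanged. The table holds signs and one permutation, and it may be public.

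For the prior alone, 1-exactness is enough, and there is a short explicit construction.

**Proposition 3 (Three calls).** *Let $C_0,C_1,C_2$ be 1-exact on $O(n)$, let $\theta\in[0,\pi/2]$ have $\cos^2\theta\sim\mathrm{Beta}(n/2,n/2)$, and let all four be independent. Then*
$$C=\begin{pmatrix}C_1&0\\0&C_2\end{pmatrix}\begin{pmatrix}\cos\theta\,I&\sin\theta\,I\\-\sin\theta\,I&\cos\theta\,I\end{pmatrix}\begin{pmatrix}C_0&0\\0&I\end{pmatrix}$$
*is 1-exact on $O(2n)$. Starting from a random sign, the recursion gives 1-exact circuits of size $3^j-2^j$ in width $2^j$.*

For $n\ge2$ this frame is not 2-exact, since the upper halves of $Ce_1$ and $Ce_2$ are always orthogonal. Reproducing the decoder's law needs a different construction.

## 5 HOW THE FRAMES ARE BUILT

### 5.1 The circuit

Let $H$ be the orthogonal Walsh–Hadamard matrix, which is a circuit of size $\frac k2\log_2k$. Let $R_j(\theta)$ rotate coordinates $2j-1$ and $2j$, and put $R(\theta)=\prod_{j\le k/2}R_j(\theta_j)$. A **layer** is the element
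$$V^\top R(\theta)V\in SO(k),\qquad V=PHS_2WS_1,\qquad W=H\,\mathrm{diag}(\omega)H. \tag{1}$$
Here $S_1,S_2$ are diagonal sign matrices. The permutation $P$ and the signs $\omega$ are fixed in Appendix B.

A *coarse* layer uses fresh random signs $S_1,S_2$ and uniform angles. A *fine* layer takes its signs from the table and uses very small angles with a very smooth density. The circuit is a product of independent layers of both kinds.

### 5.2 Contraction in every degree

Write $\|Z\|$ for the Frobenius norm, and consider the complex cone
$$\mathcal N=\{Z\in\mathbb C^{k\times q}:Z^\top Z=0\},\qquad \mathcal N_1=\{Z\in\mathcal N:\|Z\|=1\}.$$
Let $\mathcal V_\ell$ consist of the restrictions to $\mathcal N$ of homogeneous polynomials of degree $\ell$ in the entries of $Z$. Give it the norm $\|F\|=\sup_{\mathcal N_1}|F|$. Its dimension is at most
$$D_\ell=\binom{\ell+kq-1}{\ell}\le\min\{(kq)^\ell,(\ell+1)^{kq}\}.$$

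For a law $\mu$ on $O(k)$, let $\rho_\ell(\mu)$ be the operator norm on $\mathcal V_\ell$ of
$$T_\mu F(Z)=\mathbb E_{C\sim\mu}F(CZ).$$
It is at most one, and it is submultiplicative under products of independent matrices.

**Theorem 4 (Contraction).** *For every integer $\gamma\ge1$ there is $\kappa>0$ with the following property. If $k\ge 2$ is a power of two, $q\ge2$ and $q^5\log^6k\le\kappa k$, then a product of $O_\gamma(q^5\log^5k)$ layers has a law $\mu$ with*
$$\rho_\ell(\mu)\le D_\ell^{-\gamma}\qquad\text{for all }\ell\ge1.$$

The average of a polynomial over real angles can also be computed along complex angles. Complex rotations preserve $\mathcal N$ but can shorten $Z$, and a polynomial of degree $\ell$ feels that shortening to the power $\ell$. Coarse layers exploit this up to degree $k^{16}$, and fine layers handle all higher degrees.

### 5.3 Removing the error

**Proposition 5 (Exact reweighting).** *Let $k$ be a power of two, $q=2r<k/2$ and $\gamma\ge10$. Suppose that a law $\mu$ on $SO(k)$ has $\rho_\ell(\mu)\le D_\ell^{-\gamma}$ for all $\ell\ge1$. Then there is a continuous real function $w$, with $|w-1|\le2k^{3-\gamma/2}$, such that $w\,d\mu$ is an $r$-exact probability law.*

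Reweighting changes how often each circuit is drawn and leaves its size alone. The weight is an infinite series, but the sampler evaluates at most one randomly chosen term per trial.

## 6 DISCUSSION AND CONCLUSION

A spherical watermark interacts with its frame through two vectors, so its exact theory needs much less than Haar measure. At power-of-two widths, any fixed number of vectors can be randomized exactly by circuits within a factor $O(\log^5k)$ of the smallest possible size.

**Limitations.** The constants in Theorem 2 are large, and only Proposition 3 saves gates at ESM's present width. The table is shown to exist by a random choice, and we give no efficient way to certify it. Exactness refers to real arithmetic and ideal randomness, so rounding and finite keys need separate analysis. We do not know whether $O(k\log k)$ gates suffice for $r=2$, or whether the dependence on $r$ can be made linear.

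## A PROOFS FOR THE CRITERION, THE RECURSION AND THE LOWER BOUND

### A.1 Proof of Proposition 1

Condition on $(x,\varepsilon)$. The characteristic function of $(X,Y,U)$ at $(y,y',z)$ is
$$\mathbb E\exp i\Big(\langle y,X\rangle+\langle y',Y\rangle+\sum_b\langle C_bz_b,Y_b\rangle\Big).$$
Both $X$ and $Y$ are functions of the vectors $C_bx_b$. The integrand therefore depends on the frames only through the pairs $(C_bx_b,C_bz_b)$. A frame serving $h$ blocks enters through its action on $2h$ fixed vectors, which proves both sufficiency claims.

For the converse, take one block, a fixed codeword $x$ and the constant channel $Y=y'$. The characteristic function of $(X,U)$ at $(y,z)$ is $\mathbb E\exp i(\langle y,Cx\rangle+\langle y',Cz\rangle)$. As $(y,y')$ varies, this is the characteristic function of $(Cx,Cz)$. ∎

### A.2 Proof of Proposition 3

Write a unit input as $(x_1,x_2)$, with $\|x_1\|=\cos\phi$ and $\|x_2\|=\sin\phi$. Then $\langle C_0x_1,x_2\rangle$ has the law of $\eta\cos\phi\sin\phi$, where $\eta$ is one coordinate of a uniform point of $\mathbb S^{n-1}$. After the middle factor, the two halves $(y_1,y_2)$ satisfy
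$$\|y_1\|^2-\|y_2\|^2\overset d=\cos2\phi\,\cos2\theta+\sin2\phi\,(\eta\sin2\theta).$$

The density of $\cos2\theta$ is proportional to $(1-u^2)^{n/2-1}$. Hence $(\cos2\theta,\eta\sin2\theta)$ is distributed as two coordinates of a uniform point of $\mathbb S^n$. By rotation invariance, the right side has the law of $\cos2\theta$ for every $\phi$. This is the calculation behind Gegenbauer's product formula.

Thus $\|y_1\|^2\sim\mathrm{Beta}(n/2,n/2)$. The last factor gives the halves independent uniform directions, so the output is uniform on $\mathbb S^{2n-1}$. The sizes satisfy $g(2n)=3g(n)+n$ and $g(1)=0$, whence $g(2^j)=3^j-2^j$. ∎

### A.3 Proof of Theorem 2(c)

Put $\mathcal E(C)=-\sum_{i,j}C_{ij}^2\log_2C_{ij}^2$. It vanishes at $I$ and is unchanged by signed permutations. A gate on two rows preserves their combined squared mass $w_j$ in column $j$, and changes that column's entropy by at most $w_j$. Since $\sum_jw_j=2$, a circuit of size $g$ has $\mathcal E\le2g$.

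Each column $u$ of a 1-exact frame is uniform on the sphere. Jensen's inequality, used twice, bounds its expected entropy below by $-\log_2\mathbb E\sum_iu_i^4=\log_2\frac{k+2}3$. This gives the first bound.

The first $r$ columns of circuits of size $g$ lie in finitely many smooth images of a $g$-dimensional torus. These images must have full measure in the Stiefel manifold, whose dimension is $rk-r(r+1)/2$. ∎

## B PROOF OF THEOREM 4

Logarithms are natural unless marked, and $c_1,c_2,\dots$ are positive absolute constants. Taking $\kappa$ small makes $k$ as large as we wish and gives $q\le k^{1/5}$. We use three known facts, in which $\epsilon_1,\dots,\epsilon_k$ are independent uniform signs.

**(F1)** For $h_1,\dots,h_k\in[-1,1]^k$ and $2\le s\le k$,
$$\mathbb E\max_{|T|\le s}\Big\|\sum_u\epsilon_uh_{u,T}h_{u,T}^\top\Big\|_{\rm op}\le c_1\sqrt s\,\log^2k\ \max_{|T|\le s}\Big\|\sum_uh_{u,T}h_{u,T}^\top\Big\|_{\rm op}^{1/2},$$
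where $h_{u,T}$ is the restriction of $h_u$ to $T$ (Rudelson & Vershynin, 2006, Lemma 3.5).

**(F2)** If $f$ is convex and $\lambda$-Lipschitz on $[-1,1]^k$, then $\Pr\{f(\epsilon)>\mathbb Ef+u\}\le e^{-u^2/(8\lambda^2)}$ for $u>0$ (Boucheron et al., 2013, Theorem 6.10).

**(F3)** A real polynomial $f(\epsilon)$ of degree two has $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ (the Bonami lemma; O'Donnell, 2014, Chapter 9). Hölder's inequality then gives $\mathbb E|f|\ge(\mathbb Ef^2)^{1/2}/9$.

### B.1 Complex angles

Let $Z_v$ denote row $v$ of $Z$, and define
$$Z_j^\pm=\frac{Z_{2j-1}\pm iZ_{2j}}{\sqrt2},\qquad \alpha_j=\|Z_j^+\|,\qquad\beta_j=\|Z_j^-\|,\qquad m_j=\alpha_j^2-\beta_j^2.$$
For complex $\zeta$, the matrix $R_j(\zeta)$ preserves $\mathcal N$ and multiplies $Z_j^\pm$ by $e^{\pm i\zeta}$.

The function $N(Z)=(\sum_j(\alpha_j+\beta_j)^2)^{1/2}$ is a norm, and $N(Z)\le\sqrt2\|Z\|$. For $\|Z\|=1$, define the **imbalance**
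$$\Delta(Z)=\sum_j(\alpha_j-\beta_j)^2=2-N(Z)^2=1-2\sum_j\alpha_j\beta_j.$$
It is 4-Lipschitz on the unit sphere. Since $|m_j|=|\alpha_j-\beta_j|(\alpha_j+\beta_j)$,
$$\Delta\le\sum_j|m_j|\le\sqrt{2\Delta}. \tag{2}$$

**Lemma 6 (Averaging over a torus).** *For $F\in\mathcal V_\ell$, $Z\in\mathcal N_1$ and independent uniform angles,*
$$|\mathbb EF(R(\theta)Z)|\le\|F\|\,(1-\Delta(Z))^{\ell/2}.$$

*Proof.* The function $\theta\mapsto F(R(\theta)Z)$ is a trigonometric polynomial. Its mean is unchanged when $\theta$ is replaced by $\theta+iy$, for any real vector $y$. On the shifted torus,
$$\|R(\theta+iy)Z\|^2=\sum_j(e^{-2y_j}\alpha_j^2+e^{2y_j}\beta_j^2),$$
whose infimum over $y$ is $2\sum_j\alpha_j\beta_j$. Now use $|F(Z')|\le\|F\|\|Z'\|^\ell$ for $Z'\in\mathcal N$. ∎

### B.2 Creating imbalance

Set
$$\delta=\frac1{40000\,q},\qquad s=\Big\lfloor\frac{c_2\delta^2k}{\log^4k}\Big\rfloor,\qquad t=\frac{\delta^2s}{32},$$
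with $c_2$ sufficiently small. For small $\kappa$ we have $s\ge2$, $t\ge1$ and $t\ge c_3k/(q^4\log^4k)$.

*Choice of $\omega$.* Apply (F1) to the rows of $\sqrt kH$, with $2s$ in place of $s$. For random $\omega$, the largest operator norm of an $s\times s$ submatrix of $W$ has mean $O(\sqrt{s/k}\log^2k)$, which is at most $\delta/4$. Each entry of $W$ is an average of $k$ independent signs. By Markov's and Hoeffding's inequalities, we can fix $\omega$ so that
$$\text{every $s\times s$ submatrix of $W$ has operator norm at most }\delta,\qquad\max_{u,v}W_{uv}^2\le\frac{8\log k}k. \tag{3}$$

*Choice of $P$.* Index coordinates by $\mathbb F_2\times\mathbb F$, where $\mathbb F$ is the field with $k/2$ elements, viewed as a binary vector space with a fixed basis. Then $H_{uv}=k^{-1/2}(-1)^{u\cdot v}$.

Fix $z_0\in\mathbb F\setminus\{0,1\}$ and pair $(0,z)$ with $(1,z_0z)$. Let $P$ move the $j$th pair $\{u_j,u_j'\}$ to positions $2j-1,2j$. The sums $u_j+u_j'$ run once through $\{1\}\times\mathbb F$. Consequently,
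$$\text{for every }v\ne v',\text{ at least }k/4\text{ indices }j\text{ satisfy }(u_j+u_j')\cdot(v+v')=1. \tag{4}$$

**Lemma 7 (Imbalance with high probability).** *Let $V$ be as in (1), with independent uniform signs $S_1,S_2$. For every $Z\in\mathcal N_1$,*
$$\Pr\{\Delta(VZ)<\delta\}\le e^{-t}.$$

*Proof. Step 1: flattening.* Let $\|Z\|_{(s)}$ be the largest Frobenius norm of $s$ rows of $Z$. Write $Z=Z^\sharp+Z^\flat$, where $Z^\sharp$ holds the $s$ largest rows. Every row of $Z^\flat$ has norm at most $s^{-1/2}$, and (3) gives $\|WS_1Z^\sharp\|_{(s)}\le\delta$.

The function $\|WS_1Z^\flat\|_{(s)}$ is convex and $s^{-1/2}$-Lipschitz in the signs. In column $c$, the real and imaginary parts of each entry of $WS_1Z^\flat$ are Rademacher sums of variance at most $8k^{-1}\log k\,\|Z_{\cdot c}\|^2$. The maximal inequality for subgaussian variables gives
$$\mathbb E\|WS_1Z^\flat\|_{(s)}^2\le s\sum_c\mathbb E\max_u|(WS_1Z^\flat)_{uc}|^2=O\Big(\frac{s\log^2k}k\Big)\le\delta^2.$$
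By (F2), the matrix $Z'=WS_1Z\in\mathcal N_1$ has $\|Z'\|_{(s)}\le3\delta$, except with probability $e^{-\delta^2s/8}$. Fix such a $Z'$.

*Step 2: the mean imbalance.* Put $G=Z'Z'^*$ and let $\xi=\operatorname{Im}G$, a real skew-symmetric matrix. The equation $Z'^\top Z'=0$ gives $G\bar G=0$, so $\|\xi\|^2=\|G\|^2/2$. Since $G$ is positive semidefinite with trace one and rank at most $q$,
$$\Sigma:=\sum_{v<v'}\xi_{vv'}^2\ge\frac1{4q}.$$

For any matrix $Z''$, the definition gives $m_j(Z'')=2\operatorname{Im}(Z''Z''^*)_{2j-1,2j}$. With $S_2=\mathrm{diag}(\epsilon)$, we obtain
$$m_j(PHS_2Z')=2\sum_{v<v'}\big(H_{u_jv}H_{u_j'v'}-H_{u_jv'}H_{u_j'v}\big)\,\xi_{vv'}\,\epsilon_v\epsilon_{v'}.$$
The bracket has modulus $2/k$ when $(u_j+u_j')\cdot(v+v')=1$, and vanishes otherwise.

Write $\sigma_j^2=\mathbb Em_j^2$. Then $\sigma_j\le4\sqrt\Sigma/k$ for each $j$, while (4) gives $\sum_j\sigma_j^2\ge4\Sigma/k$. Hence $\sum_j\sigma_j\ge\sqrt\Sigma$. By (F3) and (2),
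$$\mathbb E\Delta(PHS_2Z')\ge\frac12\Big(\mathbb E\sum_j|m_j|\Big)^2\ge\frac1{648\,q}\ge60\delta.$$

*Step 3: concentration.* Let $f=N(PHS_2Z')$, and define $f^\flat$ in the same way from the flat part of $Z'$. Step 2 gives
$$\mathbb Ef\le\sqrt{2-60\delta}\le\sqrt2-20\delta,$$
and Step 1 gives $|f-f^\flat|\le3\sqrt2\,\delta$. The function $f^\flat$ is convex and $\sqrt{2/s}$-Lipschitz in $\epsilon$. By (F2), except with probability $e^{-\delta^2s/16}$,
$$f\le\mathbb Ef+6\sqrt2\,\delta+\delta\le\sqrt2-10\delta.$$
In that case $\Delta=2-f^2\ge\delta$. The two exceptional probabilities sum to at most $2e^{-2t}\le e^{-t}$. ∎

### B.3 Coarse layers

Replacing $F$ by $F(V^\top\cdot)$ preserves its norm. Lemmas 6 and 7 therefore show that one coarse layer has
$$\rho_\ell\le(1-e^{-t})e^{-\delta\ell/2}+e^{-t}\le e^{-y/4},\qquad y=\min\{\delta\ell/2,\,t\}.$$
To check the second inequality when $y\le1$, note that the middle expression is at most $1-(1-e^{-t})(1-e^{-y})\le1-y/4$. When $y\ge1$, it is at most $2e^{-y}\le e^{-y/4}$.

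For $\ell\le k^{16}$ we have $\log D_\ell\le\min\{2\ell,17kq\}\log k$. A product of
$$L=\big\lceil\gamma\log k\cdot\max\{16/\delta,\ 68kq/t\}\big\rceil=O_\gamma(q^5\log^5k)$$
independent coarse layers thus has $\rho_\ell\le D_\ell^{-\gamma}$ for $1\le\ell\le k^{16}$.

### B.4 Fine layers

The set $\mathcal N_1$ has a $\delta/8$-net with at most $(24/\delta)^{2kq}$ points. Take
$$J=\lceil4kq\log(24/\delta)/t\rceil=O(q^5\log^5k)$$
independent copies of $V$. By Lemma 7 and a union bound, some outcome gives every net point imbalance at least $\delta$ under at least one copy. Fix that outcome $V_1,\dots,V_J$. Its signs, together with $\omega$ and $P$, form the table. Since $\Delta$ is 4-Lipschitz,
$$\max_{h\le J}\Delta(V_hZ)\ge\delta/2\qquad\text{for every }Z\in\mathcal N_1. \tag{5}$$

Put $\tau=k^{-4}$ and $p=4\gamma kq$. For small $\kappa$ we have $J\le k$, $12p\le k^2$ and $\delta\ge2/k$. Let
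$$K=K_J\cdots K_1,\qquad K_h=V_h^\top R(\theta^h)V_h,$$
where all angles are independent, with density proportional to $(1-\theta^2/\tau^2)^p$ on $[-\tau,\tau]$.

**Lemma 8 (High degrees).** *The law of $K$ has $\rho_\ell\le(k^8/\ell)^p$ for every $\ell\ge1$.*

*Proof.* Fix $Z\in\mathcal N_1$ and $F\in\mathcal V_\ell$ with $\|F\|=1$. Choose $h$ by (5), and condition on the layers before $h$. Each layer is within $\tau$ of $I$ in operator norm. Hence $Z'=V_hK_{h-1}\cdots K_1Z$ is within $k^{-3}$ of $V_hZ$, and $\Delta(Z')\ge\delta/4$.

By (2), some $j$ has $|m_j(Z')|\ge\delta/(2k)\ge k^{-2}$. Suppose that $m_j(Z')>0$; in the other case, use the lower half-plane in what follows. Condition also on every remaining angle except $\theta_j^h$. Then $F(KZ)=f(\theta_j^h)$, where
$$f(\zeta)=F(K'R_j(\zeta)Z')$$
for a fixed real orthogonal matrix $K'$. The function $f$ is entire.

For $y=\operatorname{Im}\zeta\in[0,\tau]$,
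$$\|R_j(\zeta)Z'\|^2=1+\alpha_j^2(e^{-2y}-1)+\beta_j^2(e^{2y}-1)\le1-2yk^{-2}+4y^2\le1-yk^{-2}.$$
Thus $|f(\zeta)|\le e^{-\ell y/(2k^2)}$.

In the integral $\int_{-\tau}^\tau(1-\zeta^2/\tau^2)^pf(\zeta)\,d\zeta$, move the path to the other three sides of the rectangle with vertices $\pm\tau$ and $\pm\tau+i\tau$. On those sides $|1-\zeta^2/\tau^2|\le3y/\tau$, so the integrand has modulus at most
$$\sup_{y\ge0}\,(3y/\tau)^pe^{-\ell y/(2k^2)}\le(3pk^6/\ell)^p.$$
The new path has length $4\tau$. The normalizing integral of the density is at least $\int_{-\tau}^\tau(1-|\theta|/\tau)^p\,d\theta=2\tau/(p+1)$. Therefore
$$|\mathbb Ef|\le2(p+1)(3pk^6/\ell)^p\le(12pk^6/\ell)^p\le(k^8/\ell)^p.$$
Averaging over the conditioned angles proves the lemma. ∎

For $\ell\ge k^{16}$, Lemma 8 gives $\rho_\ell\le\ell^{-p/2}=\ell^{-2\gamma kq}\le D_\ell^{-\gamma}$. Let $\mu$ be the law of the product of $K$ with the $L$ coarse layers. Submultiplicativity covers all $\ell\ge1$ and proves Theorem 4. ∎

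## C PROOFS OF EXACTNESS

Throughout, $q=2r$ and $dC$ is Haar probability on $SO(k)$. Since $D_\ell\ge\ell+k$ for $\ell\ge1$,
$$\sum_{\ell\ge1}D_\ell^{-a}\le k^{1-a}\qquad(a\ge2). \tag{6}$$

### C.1 Proof of Proposition 5

*The representations.* For $j\le q$, let $\Lambda_j$ be the set of irreducible representations of $SO(k)$ that have a nonzero vector fixed by $SO(k-j)$. By the classical branching rule, their highest weights are exactly the partitions $\lambda$ with at most $j$ parts (see Gelbart, 1974). These representations are self-dual. Write $\pi_\lambda$ for a unitary model, $d_\lambda$ for its dimension, and $\hat\mu(\lambda)=\mathbb E_\mu\pi_\lambda(C)$.

Each $\lambda\in\Lambda_q$ with $|\lambda|=\ell$ occurs in $\mathcal V_\ell$. To see this, form the $q\times q$ matrix with rows $Z_1^+,\dots,Z_q^+$. Raise its $j$th leading principal minor to the power $\lambda_j-\lambda_{j+1}$, with $\lambda_{q+1}=0$, and multiply over $j$. The product is the standard highest weight vector of type $\lambda$, and it has degree $\ell$. It equals one at the point of $\mathcal N$ where this matrix is the identity and all other $Z_j^\pm$ vanish. In particular,
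$$\sum_{\lambda\in\Lambda_q,\ |\lambda|=\ell}d_\lambda\le D_\ell.$$

Give $\mathcal V_\ell$ an invariant inner product. The squared Hilbert norm of $T_\mu$ is the spectral radius of $T_\mu^*T_\mu$, which is at most its operator norm for $\|\cdot\|$. Since $T_\mu^*$ is an average of isometries of $\|\cdot\|$, this is at most $\rho_\ell(\mu)$. Hence
$$\|\hat\mu(\lambda)\|_{\rm op}\le D_\ell^{-\gamma/2}\qquad(\lambda\in\Lambda_q,\ |\lambda|=\ell\ge1). \tag{7}$$

*The algebra.* The Fourier algebra $\mathcal A$ consists of the functions
$$f(C)=\sum_\lambda d_\lambda\operatorname{tr}(A_\lambda\pi_\lambda(C)),\qquad\|f\|_{\mathcal A}=\sum_\lambda d_\lambda\|A_\lambda\|_1<\infty,$$
where the sum runs over all irreducible representations and $\|\cdot\|_1$ is the trace norm. It is a Banach algebra under pointwise multiplication, with $\|fg\|_{\mathcal A}\le\|f\|_{\mathcal A}\|g\|_{\mathcal A}$ and $\sup|f|\le\|f\|_{\mathcal A}$ (Eymard, 1964).

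Let $\mathcal A_j$ be the closed subspace with terms only in $\Lambda_j$. Let $Q$ delete all terms outside $\Lambda_r$. Then $Q$ is a contraction on $\mathcal A$, it is an orthogonal projection in $L^2(dC)$, and it preserves real functions.

We claim that $\mathcal A_r\mathcal A_r\subset\mathcal A_q$. A representation in $\Lambda_r$ is spanned by vectors that are each fixed by some conjugate of $SO(k-r)$. A tensor product of two such vectors is fixed by a conjugate of $SO(k-2r)$. These tensors span the tensor product of the two representations, so each irreducible constituent lies in $\Lambda_{2r}$. The claim follows by continuity.

*The weight.* Define $e=\sum_{\ell\ge1}e_\ell$, where
$$e_\ell(C)=\sum_{\lambda\in\Lambda_q,\ |\lambda|=\ell}d_\lambda\operatorname{tr}\big(\hat\mu(\lambda)^*\pi_\lambda(C)\big).$$
Each $e_\ell$ is real, because it is a combination of averaged translates of real characters. By (7) and (6),
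$$\|e_\ell\|_{\mathcal A}\le D_\ell^{\,2-\gamma/2},\qquad\|e\|_{\mathcal A}\le k^{3-\gamma/2}\le\tfrac12. \tag{8}$$
Schur orthogonality gives
$$\int f\,d\mu=\int f\,(1+e)\,dC\qquad\text{for all }f\in\mathcal A_q. \tag{9}$$

The operator $f\mapsto Q(ef)$ on $\mathcal A_r$ has norm at most $\|e\|_{\mathcal A}$. The series
$$w=1-Q(e)+Q(e\,Q(e))-\cdots \tag{10}$$
therefore converges to a real function $w\in\mathcal A_r$ that solves $Q((1+e)w)=1$. It satisfies $|w-1|\le2k^{3-\gamma/2}<1$, so it is positive.

For $f\in\mathcal A_r$ we have $fw\in\mathcal A_q$, and (9) yields
$$\int fw\,d\mu=\int f\,(1+e)w\,dC=\int f\;Q((1+e)w)\,dC=\int f\,dC.$$
Taking $f=1$ shows that $w\,d\mu$ is a probability law.

Now fix $x\in\mathbb R^{k\times r}$ and a polynomial $\varphi$. The function $C\mapsto\varphi(Cx)$ has a finite Fourier expansion and is right-invariant under a conjugate of $SO(k-r)$, so it lies in $\mathcal A_r$. Thus $Cx$ has all its Haar moments, and these determine its compactly supported law. Since $r<k$, Haar measure on $SO(k)$ and on $O(k)$ give $Cx$ the same law. ∎

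### C.2 Proof of Theorem 2(a) and (b)

Let $a\ge3$ be an absolute integer constant, chosen below, and put $\gamma=2a+10$. Take $\kappa$ from Theorem 4, small enough that its circuits have size at most $k^2$.

If $q^5\log^6k>\kappa k$, use Haar measure. The subgroup algorithm samples it as a circuit of size $k(k-1)/2$ in $O(k^2)$ operations, which is within the claimed bounds.

Otherwise, Theorem 4 and Proposition 5 prove (a), because each layer has size $O(k\log k)$. It remains to sample from $w\,d\mu$.

*Proposals.* Sampling from $\mu$ takes time proportional to the circuit size. A fine angle can be drawn as $\tau(1-u^{2/(2p+1)})^{1/2}\cos(2\pi u')$, with $u,u'$ independent and uniform on $[0,1]$. This is one coordinate of a point in the disc of radius $\tau$ with density proportional to $(1-|z|^2/\tau^2)^{p-1/2}$, so it has the required law.

*Terms of the weight.* Expanding (10) gives $w=1+\sum_{\mathbf l}w_{\mathbf l}$, summed over nonempty finite sequences $\mathbf l=(\ell_1,\dots,\ell_j)$ of positive integers, with
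$$w_{\mathbf l}=(-1)^jQ\big(e_{\ell_j}\cdots Q(e_{\ell_2}Q(e_{\ell_1}))\cdots\big).$$
Put $M=M(\mathbf l)=\prod_iD_{\ell_i}$, so that $M\ge k$. By (8), $|w_{\mathbf l}|\le M^{-a-3}$.

*Evaluating a term.* We show that $w_{\mathbf l}(C)$ can be computed in $O(M^{c_4})$ operations, with $c_4$ independent of $a$. Let $\pi_\ell$ be the action of $SO(k)$ on all homogeneous polynomials of degree $\ell$ on $\mathbb C^{k\times q}$. It has dimension $D_\ell$ and is unitary in the basis of monomials divided by the square roots of their multi-index factorials. The matrices of gates, signed permutations and Lie algebra generators take time polynomial in $D_\ell$ to write down. There are three steps.

1. Compute $\mathbb E_\mu\pi_\ell(C)$ layer by layer, working outward from the middle of (1). A rotation has entries that are trigonometric polynomials of degree at most $\ell$. Their means under either angle law are computed by integration by parts, and $p\le k^2$. A sign matrix acts diagonally on monomials, so averaging a conjugation by random signs only sets certain entries to zero.

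2. Generate a copy of each $\lambda\in\Lambda_q$ with $|\lambda|=\ell$ from its highest weight vector in C.1, by applying Lie algebra generators until the span stops growing. This gives orthogonal projections $\Pi_\lambda$. Then $e_\ell(C)=\operatorname{tr}(A\pi_\ell(C))$, with $A=\sum_\lambda d_\lambda\Pi_\lambda(\mathbb E_\mu\pi_\ell)^*$.

3. Multiply functions of the form $\operatorname{tr}(A\pi(C))$ by taking tensor products. To apply $Q$, replace $A$ by $A\Pi$, where $\Pi$ projects onto the invariant subspace generated by the $SO(k-r)$-fixed vectors. Those vectors form the common kernel of the Lie algebra generators of $SO(k-r)$.

Every step is linear algebra with matrices of order at most $M$, repeated polynomially many times. This proves the cost bound. Fix an integer $a\ge c_4+3$.

*Acceptance.* Draw independent integers $\ell_1,\ell_2,\dots\ge0$ with $\Pr\{\ell_i\ge\ell\}=D_\ell^{-a}$. Stop at the first zero, and let $\mathbf l$ be the sequence before it. Zero has probability at least $1/2$. A value $\ell\ge1$ has probability between $D_\ell^{-a-2}$ and $D_\ell^{-a}$, because $D_{\ell+1}\ge D_\ell+1$. The probability $p_{\mathbf l}$ of a nonempty sequence is computable from these formulas and satisfies
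$$|w_{\mathbf l}|\le M^{-a-3}\le p_{\mathbf l}\le M^{-a}.$$

Independently draw $C\sim\mu$. If $\mathbf l$ is empty, accept $C$ with probability $\frac12$. Otherwise accept it with probability $\frac12(1+w_{\mathbf l}(C)/p_{\mathbf l})$, which lies in $[0,1]$. Repeat until acceptance.

Given $C$, the acceptance probability is exactly $w(C)/2$. The accepted circuit therefore has law $w\,d\mu$, and the expected number of trials is two. By (6), the expected cost of the acceptance test in one trial is at most a constant times
$$1+\sum_{\mathbf l}M^{c_4-a}\le1+\sum_{j\ge1}\Big(\sum_{\ell\ge1}D_\ell^{-3}\Big)^j=O(1).$$
The total expected cost is thus $O(r^5k\log^6k)$, which proves (b). ∎
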